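\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\esp}[2][]{\mathbb{E}_{#1}\left[#2\right]}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\title{Stochastic Adaptive Gradient Descent Without the Lyapunov Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence rate of AdaSGD, the tuning-free stochastic gradient method of Aujol, Bigot and Castera. The proof follows only the distance to the minimizer and needs no Lyapunov inequality. It yields their bound, constants included, for every $k\geq4$, and it saves one power of the condition number. At the one remaining index, $k=3$, we show that the printed bound is false and we correct it.
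\end{abstract}

\section{Introduction}

This note concerns the minimization of an expectation,
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),\qquad f(x)=\esp{f_\xi(x)},
\end{equation}
where $f$ and the $f_\xi$ are convex and differentiable, and $\esp{\nabla f_\xi(x)}=\nabla f(x)$ for all $x$. We fix a minimizer $x^\star$, assumed to exist, and write $f^\star=f(x^\star)$. We call \eqref{eq:problem} a \emph{finite sum} when $f=\frac1N\sum_{\ell=1}^Nf_\ell$ and $\xi$ is a random index or mini-batch.

\subsection{Main contributions}

\citet{ABC} introduced AdaSGD, a stochastic version of the adaptive gradient descent of \citet{MM}. Their main result, Theorem~3.4, is a non-asymptotic rate in the strongly convex case. They obtain it by showing that a three-term Lyapunov sequence $(T_k)$ contracts up to noise.

We prove this rate without ever comparing $T_k$ with $T_{k-1}$. Two of the three terms of $T_k$ carry a factor of the step-size, so the remaining one, the squared distance to $x^\star$, controls them. That distance obeys the usual one-step inequality of stochastic gradient descent (SGD). The whole proof consists of Section~\ref{sec:onestep} and Appendix~\ref{app:rate}, and it quotes no external result. The same observation gives the almost sure convergence theorem of \citet{ABC}.

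\subsection{The AdaSGD Algorithm}

Let $\xi_0,\xi_1,\ldots$ be independent copies of $\xi$, and let $\mathbb{E}_{k-1}$ denote expectation given $\mathcal F_{k-1}=\sigma(\xi_0,\ldots,\xi_{k-1})$. Fix $x_0\in\R^d$, $\lambda_0>0$ and $0<\delta<1/2$, and set\footnote{The minus sign is missing where \citet{ABC} first define $c_k$. This is the value used in their proofs.} $c_k=k^{-(1/2+\delta)}$. AdaSGD computes
\[
x_{k+1}=x_k-\lambda_k\nabla f_{\xi_k}(x_k),\qquad
\hat L_{k}=\frac{\norm{\nabla f_{\xi_{k}}(x_{k+1})-\nabla f_{\xi_{k}}(x_{k})}}{\norm{x_{k+1}-x_{k}}},
\]
with $\lambda_1=1/(2\sqrt2\hat L_0)$. Writing $\theta_k=\lambda_k/\lambda_{k-1}$, its three variants take, for $k\geq2$,
\begin{equation}\label{eq:steps}
\lambda_k=\begin{cases}
\min\Big(\frac{1}{2\sqrt2\hat L_{k-1}},\ \lambda_{k-1}\sqrt{1+\theta_{k-1}}\Big)&\text{(V-I)},\\[4pt]
\min\Big(\frac{c_k}{2\sqrt2\hat L_{k-1}},\ \lambda_{k-1}\sqrt{1+\theta_{k-1}}\Big)&\text{(V-II)},\\[4pt]
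\min\Big(\frac{c_k}{2\sqrt2\hat L_{k-1}},\ \lambda_{k-1}\sqrt{1+(1-c_k)\theta_{k-1}}\Big)&\text{(V-III)}.
\end{cases}
\end{equation}
Like \citet{ABC}, we take these step-sizes to be well defined.\footnote{If $x_{k+1}=x_k$, our rate analysis allows $\hat L_k$ to be any $\mathcal F_k$-measurable number in $[\mu,L]$, for instance the previous estimate.} Both $x_k$ and $\lambda_k$ are $\mathcal F_{k-1}$-measurable. With $r_k=\norm{x_k-x^\star}^2$ and $\Delta_k=x_{k+1}-x_k$, the quantity to be bounded is
\begin{equation}\label{eq:T}
T_k=r_{k+1}+2\lambda_k(1+\theta_k)\big(f(x_k)-f^\star\big)+\tfrac12\norm{\Delta_k}^2 .
\end{equation}

\subsection{Comparing the Rates}

Suppose that the $f_\xi$ are $\mu$-strongly convex with $L$-Lipschitz gradients, and that $\sigma^2$ bounds the noise at $x^\star$ (Assumption~\ref{ass:sc} below). Put $\kappa=L/\mu$. Theorem~3.4 of \citet{ABC} states that, for V-III and $k\geq3$,
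\begin{equation}\label{eq:ABC}
\esp{T_k}\leq2\exp\left(8\kappa^2\frac{1-(k-2)^{-2\delta}}{\delta}-\frac{\tau}{16}(k-2)^{1/2-\delta}\right)\left(\esp{T_2}+\frac{\sigma^2}{2L^2}\right)+\frac{16\sigma^2}{\tau\mu^2(k-2)^{1/2+\delta}},
\end{equation}
where
\begin{equation}\label{eq:tau}
\tau=\min\left\{\frac1{2\sqrt2\kappa},\ \frac1{1+2^\delta\sqrt2\kappa},\ \frac1{2^{1+\delta}\kappa^2}\right\}.
\end{equation}
This $\tau$ is of order $1/\kappa^2$. We prove \eqref{eq:ABC} for all $k\geq4$ and every $0<\tau\leq1/\kappa$, for V-II as well as V-III.

The index $k=3$ has to be excluded. There the term $8\kappa^2(1-(k-2)^{-2\delta})/\delta$ is zero, although one step can multiply the error by a factor of order $\kappa^2$. Proposition~\ref{prop:three} gives a counterexample and a valid bound at that index. The defect has no bearing on the rate.

\subsection{Related work}

\noindent\textbf{Adaptive gradient descent.}
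The sequence \eqref{eq:T} is due to \citet{MM}. So are the induction that bounds the step-size from below and the idea of analyzing a stochastic variant through two-sided bounds on its step-size. Their stochastic result requires a parameter tuned to $\mu/L$. The two-sided bound \eqref{eq:band} for V-III is Lemma~B.3 of \citet{ABC}; we reprove it. We know of no treatment of \eqref{eq:ABC} other than theirs.

\medskip\noindent\textbf{SGD with decaying step-sizes.}
Our recursion \eqref{eq:R} is the standard one, used by \citet{BM} for deterministic step-sizes. \citet{WY} study step-sizes lying between two decaying curves, and they treat an initial phase separately, as we do. Their bounds have the same order in $k$, with a constant that involves the largest objective gap during that phase.

\medskip\noindent\textbf{Recursive inequalities.}
Subtracting a multiple of the step-size to make a recursion homogeneous is the classical device behind the lemma of \citet{Chung}. See \citet[Theorem~2.1 and Lemma~2.4]{JLMQ} for non-asymptotic forms. The normalization that produces a supermartingale in Appendix~\ref{app:as} comes from \citet{RS}. None of these tools is new. Our contribution is to show that they control all of $T_k$, within the constants of \eqref{eq:ABC}, so that the Lyapunov analysis can be dropped.

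\subsection{Organisation of the paper}

Section~\ref{sec:design} derives two one-step estimates. Section~\ref{sec:conv} states the convergence results, which are proved in Appendix~\ref{app:proofs}. Appendix~\ref{app:three} treats the index $k=3$.

\section{Design of the Proof}\label{sec:design}

\subsection{Previous Approach}

The argument of \citet{ABC} has five stages.
\begin{enumerate}
\item A Lyapunov inequality for $T_k$ is derived by inserting two auxiliary stochastic gradients (their Proposition~2.2). It is then derived again with strong convexity.
\item The resulting error, a difference of gradients on two mini-batches, is bounded (Lemmas~3.1 and~B.1).
\item The step-size is bounded on both sides (Lemma~B.3).
\item Three estimates on $\theta_k$ and $\lambda_k\theta_k$ make each term of $T_k$ contract (Lemma~B.4). This stage needs the factor $1-c_k$ of V-III and produces the $1/\kappa^2$ in \eqref{eq:tau}.
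\item The solution of the final recursion is imported from the proof of Theorem~1 of \citet{BM}.
\end{enumerate}
We keep the third stage. The first, second and fourth give way to the expansion of a square and a direct bound on $T_k$, and the fifth to a short induction.

\subsection{Two One-step Estimates}\label{sec:onestep}

In this section the step-size is V-II or V-III, and we assume the following.

\begin{assumption}\label{ass:sc}
There are constants $0<\mu\leq L$ and $\sigma\geq0$ such that each $f_\xi$ is $\mu$-strongly convex, each $\nabla f_\xi$ is $L$-Lipschitz on a fixed set containing $x^\star$ and the iterates, and $2\,\esp{\norm{\nabla f_\xi(x^\star)}^2}\leq\sigma^2$.
\end{assumption}

We write $u_k=\esp{r_k}$ and $B=\sigma^2/(2L^2)$, and recall that $\kappa=L/\mu\geq1$.

\paragraph{The step-size.}
Assumption~\ref{ass:sc} gives $\mu\leq\hat L_{k-1}\leq L$. It follows that
\begin{equation}\label{eq:band}
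\frac{c_k}{2\sqrt2L}\leq\lambda_k\leq\frac{c_k}{2\sqrt2\mu}\qquad(k\geq1).
\end{equation}
Indeed, $c_k/(2\sqrt2\hat L_{k-1})$ lies in this interval, which settles $k=1$. For $k\geq2$, the other entry of the minimum in \eqref{eq:steps} is at least $\lambda_{k-1}$, hence at least $c_k/(2\sqrt2L)$ by induction. Since $(c_k)$ decreases, \eqref{eq:band} also gives $\theta_k\leq\kappa$ for $k\geq2$.

\paragraph{The distance.}
As $\lambda_k$ is $\mathcal F_{k-1}$-measurable, expanding the square gives
\begin{equation}\label{eq:square}
\esp[k-1]{r_{k+1}}=r_k-2\lambda_k\inner{\nabla f(x_k)}{x_k-x^\star}+\esp[k-1]{\norm{\Delta_k}^2}.
\end{equation}
The inner product lies between $\mu r_k$ and $Lr_k$, because $\nabla f(x^\star)=0$. Moreover $\norm{\nabla f_{\xi_k}(x_k)}^2\leq2L^2r_k+2\norm{\nabla f_{\xi_k}(x^\star)}^2$, so for $k\geq1$,
\begin{equation}\label{eq:Delta}
\esp[k-1]{\norm{\Delta_k}^2}\leq2L^2\lambda_k^2(r_k+B)\leq\frac{\kappa^2c_k^2}{4}(r_k+B).
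\end{equation}
Inserting \eqref{eq:Delta} and the lower bound of \eqref{eq:band} in \eqref{eq:square} and taking expectations gives \eqref{eq:R} below. In particular all the $u_k$ are finite, since $u_1$ is.

\paragraph{From the distance to $T_k$.}
By convexity, $f(x_k)-f^\star\leq\inner{\nabla f(x_k)}{x_k-x^\star}\leq Lr_k$. For $k\geq2$ we have $1+\theta_k\leq2\kappa$, so by \eqref{eq:band} the middle term of \eqref{eq:T} is at most $\sqrt2\kappa^2c_kr_k$. By \eqref{eq:square} and \eqref{eq:Delta}, the other two terms have total expectation at most $u_k+\frac38\kappa^2c_k^2(u_k+B)$. Since $c_k\leq1$ and $\sqrt2+\frac38\leq2$, we have proved the following.

\begin{proposition}\label{prop:onestep}
Under Assumption~\ref{ass:sc}, for V-II or V-III,
\begin{align}
u_{k+1}&\leq\Big(1-\frac{c_k}{\sqrt2\kappa}\Big)u_k+\frac{\kappa^2c_k^2}{4}(u_k+B)&&(k\geq1),\label{eq:R}\\
\esp{T_k}&\leq u_k+2\kappa^2c_k(u_k+B)&&(k\geq2).\label{eq:TR}
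\end{align}
\end{proposition}

\section{Convergence Analysis}\label{sec:conv}

The results of \citet{ABC} are stated under the following alternatives.

\begin{assumption}\label{ass:ABC}
We are in at least one of these situations.
\begin{enumerate}
\item[(i)] The problem is a finite sum and the $\nabla f_\ell$ are Lipschitz.
\item[(ii)] All the $\nabla f_\xi$ are $L$-Lipschitz, and for every $k\geq 1$,
\[
\sigma_k^2:=\esp[k-1]{\norm{\nabla f_{\xi_k}(x^\star)}^2+\norm{\nabla f_{\xi_{k-1}}(x^\star)}^2}<\sigma^2 .
\]
\item[(iii)] The problem is a finite sum, the $\nabla f_\ell$ are locally Lipschitz, and the iterates are bounded.
\end{enumerate}
\end{assumption}

In \eqref{eq:ABC}, the number $L$ is a common Lipschitz constant of the $\nabla f_\xi$, taken in case (iii) on a fixed compact set containing $x^\star$ and the iterates. The number $\sigma^2$ is a uniform bound on $\sigma_k^2$, for example $2\max_\ell\norm{\nabla f_\ell(x^\star)}^2$ for a finite sum. Now $\esp{\sigma_k^2}=2\,\esp{\norm{\nabla f_\xi(x^\star)}^2}$. Hence the hypotheses of their Theorem~3.4, namely Assumption~\ref{ass:ABC} and $\mu$-strong convexity of each $f_\xi$, imply Assumption~\ref{ass:sc} with the same $\mu$, $L$ and $\sigma$.

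\subsection{Almost sure convergence}

Even without strong convexity, $T_k$ behaves asymptotically like the squared distance. This gives Theorem~3.2 of \citet{ABC}.

\begin{theorem}\label{thm:as}
Take any variant in \eqref{eq:steps}. Suppose that Assumption~\ref{ass:ABC} holds and that $\sum_k\lambda_k^2<\infty$ almost surely. Then, almost surely, $T_k$ and $\norm{x_k-x^\star}^2$ converge to the same finite limit.
\end{theorem}

\subsection{Convergence rates in expectation}

Our main result is independent of Theorem~\ref{thm:as}. For $k\geq3$, let
\[
I_k=\int_1^{k-2}t^{-1-2\delta}\,dt=\frac{1-(k-2)^{-2\delta}}{2\delta}.
\]

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass:sc}, for V-II or V-III, any $0<\delta<1/2$ and all $k\geq3$,
\begin{equation}\label{eq:rate}
\esp{T_k}\leq\exp\left(6\kappa^2+\frac{\kappa^2I_k}{4}-\frac{k^{1/2-\delta}}{\kappa}\right)\left(\esp{\norm{x_3-x^\star}^2}+\frac{\sigma^2}{2L^2}\right)+\frac{2\kappa\sigma^2}{\mu^2k^{1/2+\delta}}.
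\end{equation}
\end{theorem}

\begin{corollary}\label{cor:ABC}
Under the same hypotheses, \eqref{eq:ABC} holds for all $k\geq4$ and all $0<\tau\leq1/\kappa$, in particular for the value \eqref{eq:tau}.
\end{corollary}

With $\tau$ as in \eqref{eq:tau}, the last term of \eqref{eq:rate} is smaller than that of \eqref{eq:ABC} by a factor of at least $16\kappa$. The next statement settles the one index that Corollary~\ref{cor:ABC} leaves out.

\begin{proposition}\label{prop:three}
Under the hypotheses of Theorem~\ref{thm:rate},
\begin{equation}\label{eq:three}
\esp{T_3}\leq(1+2\kappa^2)\left(\esp{T_2}+\frac{\sigma^2}{2L^2}\right).
\end{equation}
The order $\kappa^2$ cannot be lowered. For V-III and each $\delta$, there is a family of strongly convex problems satisfying Assumption~\ref{ass:ABC}, with $\kappa\to\infty$, along which $\esp{T_3}/\kappa^2$ stays bounded away from zero. Along this family the right-hand side of \eqref{eq:ABC} at $k=3$, with $\tau$ as in \eqref{eq:tau}, stays bounded. Thus \eqref{eq:ABC} is false at $k=3$.
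\end{proposition}

\section{Conclusion}

The rate of AdaSGD follows from two properties of its step-size: it is known before the current sample is drawn, and it lies in the interval \eqref{eq:band}. The factor $1-c_k$ that separates V-III from V-II is therefore not needed for the rate. Like \eqref{eq:ABC}, our bound contains a factor exponential in $\kappa^2$, and it does not measure any gain from adapting to the local curvature. Showing such a gain would require finer properties of \eqref{eq:steps}.

\appendix

\section{Proofs of the Convergence Results}\label{app:proofs}

\subsection{Convergence Rates}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix $k\geq3$, and put $q=1/2-\delta$ and $M=e^{\kappa^2I_k/4}(u_3+B)$. The claim reads
\[
\esp{T_k}\leq Me^{6\kappa^2-k^q/\kappa}+4\kappa^3Bc_k .
\]
Dropping the negative term in \eqref{eq:R} gives $u_{j+1}+B\leq e^{\kappa^2c_j^2/4}(u_j+B)$. Since $\sum_{j=3}^{k-1}c_j^2\leq I_k$,
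\begin{equation}\label{eq:crude}
u_j+B\leq M\qquad(3\leq j\leq k).
\end{equation}
Let $m$ be the least positive integer with $m^q\geq4\kappa^3$. Then $m\geq3$ and $m^q\leq(m-1)^q+1\leq5\kappa^3$.

\medskip\noindent\emph{Case $k<m$.} By \eqref{eq:TR} and \eqref{eq:crude}, $\esp{T_k}\leq(1+2\kappa^2)M\leq Me^{2\kappa^2}$. This suffices because $k^q/\kappa<4\kappa^2$.

\medskip\noindent\emph{Case $k\geq m$.} For $j\geq m$ we have
\begin{equation}\label{eq:small}
c_j\leq j^{-q}\leq\frac1{4\kappa^3}
\qquad\text{and}\qquad
c_j-c_{j+1}\leq\frac{c_j}{j}=c_j^2\,j^{-q}\leq\frac{c_j^2}{4\kappa^3},
\end{equation}
where the second chain starts with the mean value theorem. The first chain and $\frac1{\sqrt2}-\frac1{16}\geq\frac12$ turn \eqref{eq:R} into
\[
u_{j+1}\leq\Big(1-\frac{c_j}{2\kappa}\Big)u_j+\frac{\kappa^2}{4}Bc_j^2 .
\]
By the second chain, $v_j=u_j-\kappa^3Bc_j$ then satisfies
\[
v_{j+1}\leq\Big(1-\frac{c_j}{2\kappa}\Big)v_j+B\Big(\kappa^3(c_j-c_{j+1})-\frac{\kappa^2}{4}c_j^2\Big)\leq\Big(1-\frac{c_j}{2\kappa}\Big)v_j .
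\]
The factors $1-c_j/(2\kappa)$ are positive, $v_m\leq M$ by \eqref{eq:crude}, and $\sum_{j=m}^{k-1}c_j\geq\int_m^kt^{q-1}dt\geq2(k^q-m^q)$. Therefore
\[
v_k\leq Me^{(m^q-k^q)/\kappa}\leq Me^{5\kappa^2-k^q/\kappa}.
\]
Finally $2\kappa^2c_k\leq1$ by \eqref{eq:small}, so \eqref{eq:TR} gives
\[
\esp{T_k}\leq2u_k+2\kappa^2Bc_k\leq2v_k+4\kappa^3Bc_k .
\]
The claim follows because $2\leq e^{\kappa^2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ABC}]
For $k\geq4$ we have $I_k\geq\int_1^2t^{-2}dt=\frac12$, so
\[
6\kappa^2+\frac{\kappa^2I_k}{4}\leq16\kappa^2I_k=8\kappa^2\,\frac{1-(k-2)^{-2\delta}}{\delta}.
\]
Also $\norm{x_3-x^\star}^2\leq T_2$ and $\tau\leq1/\kappa$. Hence each of the two terms in \eqref{eq:rate} is at most the corresponding term in \eqref{eq:ABC}.
\end{proof}

\subsection{Almost Sure Convergence}\label{app:as}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Let $G(x)=\esp{\norm{\nabla f_\xi(x)}^2}$ and $\beta_k=\lambda_k^2G(x_k)/(1+r_k)$. Then $\beta_k$ is $\mathcal F_{k-1}$-measurable and $\esp[k-1]{\norm{\Delta_k}^2}=\beta_k(1+r_k)$. In cases (i) and (ii), $G(x_k)\leq2L^2r_k+\sigma^2$. In case (iii), $G$ is continuous, so it is bounded along each bounded trajectory. In all cases $\sum_k\beta_k<\infty$ almost surely.

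The identity \eqref{eq:square} holds for all three variants, and its inner product is nonnegative by convexity. So, for $\varepsilon\in\{0,1\}$,
\[
V_k=1+r_k+\varepsilon\sum_{j<k}\norm{\Delta_j}^2
\qquad\text{satisfies}\qquad
\esp[k-1]{V_{k+1}}\leq(1+2\beta_k)V_k .
\]
Thus $V_k/\prod_{j<k}(1+2\beta_j)$ is a nonnegative supermartingale with a deterministic initial value, and it has a finite limit almost surely by Doob's theorem. The products converge, hence so does $V_k$. With $\varepsilon=0$ this shows that $r_k$ converges. With $\varepsilon=1$ it then shows that $\Delta_k\to0$.

In particular $(x_k)$ and $(f(x_k))$ are almost surely bounded. By \eqref{eq:steps}, $\theta_k\leq\sqrt{1+\theta_{k-1}}$, so $\theta_k\leq\max(\theta_1,2)$ by induction. As $\lambda_k\to0$, the middle term of \eqref{eq:T} tends to zero. Therefore $T_k-r_{k+1}\to0$.
\end{proof}

\section{The Index \texorpdfstring{$k=3$}{k=3}}\label{app:three}

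\begin{proof}[Proof of Proposition~\ref{prop:three}]
Inequality \eqref{eq:three} follows from \eqref{eq:TR} and $u_3\leq\esp{T_2}$.

For the counterexample, we add a steep wall that the iterates first meet at $x_3$. On $\R^2$, let $f_1(y,z)=\frac12y^2+z^2$, $x_0=(1,1)$ and $\lambda_0=10^{-3}$. Denote by $\bar x_k=(\bar y_k,\bar z_k)$ and $\bar\lambda_k$ the iterates and step-sizes of V-III run on $f_1$ alone. Then
\[
\bar y_{k+1}=(1-\bar\lambda_k)\bar y_k,\qquad\bar z_{k+1}=(1-2\bar\lambda_k)\bar z_k,
\]
and $0<\bar\lambda_k<\frac12$ by \eqref{eq:band} and the choice of $\lambda_0$. So the coordinates stay positive and $\bar y_k/\bar z_k$ is strictly increasing. Put
\[
\rho=\bar y_2/\bar z_2,\qquad h(y,z)=\tfrac12\max(y-\rho z,0)^2 .
\]
The function $h$ is convex, with a $(1+\rho^2)$-Lipschitz gradient. Both $h$ and $\nabla h$ vanish at $0$, $\bar x_0$, $\bar x_1$ and $\bar x_2$, whereas $\nabla h(\bar x_3)\neq0$.

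For $A>0$, let $f_2=f_1+Ah$, and let $\xi$ be uniform on $\{1,2\}$. We may take $\mu=1$ and $L=\kappa=2+A(1+\rho^2)$. Here $x^\star=0$ and $\sigma_k=0$, so Assumption~\ref{ass:ABC}(ii) holds with $\sigma=1/L$.

Whatever the samples are, $x_j=\bar x_j$ for $j\leq3$ and $\lambda_j=\bar\lambda_j$ for $j\leq2$. Hence $T_2$ is a constant that does not depend on $A$. The value \eqref{eq:tau} satisfies $\tau\geq1/(3\kappa^2)$, so the right-hand side of \eqref{eq:ABC} at $k=3$ is at most $2T_2+49$.

On the event $\{\xi_2=1,\ \xi_3=2\}$, which has probability $1/4$, we have $\lambda_3=\bar\lambda_3$ and $x_4=\bar x_4-A\bar\lambda_3\nabla h(\bar x_3)$. Consequently
\[
\esp{T_3}\geq\esp{\norm{x_4-x^\star}^2}\geq\tfrac14\norm{\bar x_4-A\bar\lambda_3\nabla h(\bar x_3)}^2 .
\]
As $A\to\infty$, the last quantity divided by $\kappa^2$ has a positive limit.
\end{proof}

\end{document}
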